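# Exponential Iteration Bounds for Locating Optimal Experimental Designs by an Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Pong proved that their interior point (IP) method accumulates only at optimal designs. They also showed that the Hessians of the A-, D- and $p$th mean criteria for $k$ out of $m$ parameters have rank $r=km-k(k-1)/2$. We study how long the weights can stay away from the optimal set when the barrier parameter is reduced by a fixed factor and the centering tolerance is at most proportional to it. For each fixed criterion, all large $m$ and all $2\le k<m$, we construct $O(m^3)$ design points with $O(\log m)$-bit coordinates on which the iterates stay at total variation distance $1-O(1/m)$ from every optimal design for $2^{\Omega(m)}$ outer iterations. If $k/m$ is bounded away from one, the delay is $2^{\Omega(r)}$, although the optimal design is unique, nonsingular and strictly complementary. For rational $p$ we prove an upper bound of $2^{O(r)}$ times a polynomial in the input length. The exponential factor disappears when $k=m$, and for single-response models when $k=1$.

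## 1 Introduction

This paper concerns the weights computed by an interior point method for optimal design on a finite design space. Let $A_1,\dots,A_n$ be positive semidefinite $m\times m$ matrices with positive definite sum, and let $K\in\mathbb R^{m\times k}$ have rank $k$. A design is a point $w$ of the unit simplex $\Omega$, and its moment matrix is $\mathcal M(w)=\sum_iw_iA_i$. Writing $\mathcal C_K(X)=(K^TX^\dagger K)^{-1}$, the problem is

$$
f^*=\min\big\{f(w):=\Psi(\mathcal C_K(\mathcal M(w))):\ w\in\Omega,\ \operatorname{Range}(K)\subseteq\operatorname{Range}(\mathcal M(w))\big\}.\tag{1}
$$

We take $\Psi(C)=\operatorname{tr}\psi(C)$, indexed by $p\le0$ as follows:

1. $\psi(t)=t^p$ for the $p$th mean criterion, $p<0$, where $p=-1$ gives the A-criterion;
2. $\psi(t)=-\log t$ for the D-criterion, which we label $p=0$.

The set $W^*$ of optimal designs is nonempty [11, Chapter 7]. The model is *single-response* if $A_i=x_ix_i^T$ for design points $x_i\in\mathbb R^m$.

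Lu and Pong [8] proposed a logarithmic barrier method for (1) and proved that all its accumulation points lie in $W^*$. To compute Newton directions cheaply, they also showed that the Hessian of $\Psi\circ\mathcal C_K$ has rank

$$
r=\frac{m(m+1)}2-\frac{(m-k)(m-k+1)}2=km-\frac{k(k-1)}2
$$

at every positive definite matrix. Their convergence theorem gives no iteration count. The objective values are easily seen to converge geometrically (Lemma 2.1), so the remaining question is when the weights approach $W^*$.

Several kinds of slow behavior are known for other problems. The exponential lower bounds of Deza et al. [4] and Allamigeon et al. [1] for linear programming use exponentially many constraints or exponentially long coefficients. Sturm [14] gave semidefinite systems with exponentially small error bound exponents. Khachiyan's repeated squaring example, discussed in [10], produces doubly exponential numbers from small semidefinite data, and Tarasov and Vyalyi [15] simulated general arithmetic circuits by semidefinite programs. Terlaky and Wang [16] and Mohammad-Nezhad and Terlaky [9] used condition numbers to bound the time at which a conic central path reveals the optimal partition. Etessami and Yannakakis [5] studied the difference between nearly solving a fixed point problem and being near a solution. We know of no corresponding lower bound for (1), whose only constraints are the simplex and estimability.

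We show that the rank $r$ governs the worst case. If $k\ge2$ and $k/m$ is bounded away from one, the method with its usual parameter schedule can need $2^{\Omega(r)}$ outer iterations to get even moderately close to $W^*$. For rational $p$, the order of this exponent is optimal. Moreover, a single nuisance parameter, for which the Hessian has a one-dimensional kernel, already permits a delay of $2^{\Omega(m)}$.

Our examples use Khachiyan's idea of repeated squaring. Spending one parameter on each squaring gives only $O(m)$ squarings. The main step is to fit $\Omega(km)$ of them into a single-response model, simultaneously for all the criteria. For this we adapt the index pattern of Strassen's degeneration of matrix multiplication into independent products [13].

Section 2 recalls the IP method and proves two lemmas. Section 3 states the iteration bounds, Section 4 constructs the examples, and Section 5 contains concluding remarks. The upper bound is proved in the appendix.

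### 1.1 Notations

We write $e_l$ for a coordinate vector, $e$ for the all-ones vector and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral. For an index set $D$, let $w(D)=\sum_{i\in D}w_i$. Distances between designs are measured in total variation:

$$
\operatorname{dist}(w,W^*)=\min_{w^*\in W^*}\tfrac12\|w-w^*\|_1\in[0,1].
$$

The number of nuisance parameters is $s=m-k$. Implied constants are absolute unless stated otherwise, and $c_p\ge1$ denotes constants depending only on $p$.

## 2 The IP method

Let $P\in\mathbb R^{n\times(n-1)}$ have columns $e_i-e_n$. Fix $\mu_1>0$, $\gamma\in(0,1)$ and $\Gamma\ge0$. The $j$th outer iteration of the method in [8] applies Newton's method to $f(w)-\mu\sum_i\log w_i$ with $\mu=\mu_j=\mu_1\gamma^{j-1}$. It returns a positive design $w=w^j$ satisfying

$$
\|P^T(\nabla f(w)-\mu w^{-1})\|\le\Gamma\mu,\tag{2}
$$

where $w^{-1}$ is taken entrywise. A tolerance of order $\mu$ is the one assumed in [8, Corollary 3.1(b)]. We use no other property of the inner iterations.

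The first lemma is a form of the standard central path estimate, which also underlies the proof of [8, Theorem 3.1(b)].

**Lemma 2.1.** *Let a positive design $w$ satisfy (2).*

*(a) We have $f(w)-f^*\le(n+2\Gamma)\mu$.*

*(b) Suppose that a feasible $w'$ satisfies $f(w')\le f^*+\mu$ and $w'_i\ge\beta/|D|$ for all $i\in D$. Then $w(D)\ge\beta|D|/(n+1+2\Gamma)$.*

*Proof.* The function $f$ is convex on the feasible set [8, Proposition 3.1]. For feasible $w'$, we have $w'-w=Ph$ with $\|h\|\le2$. Hence (2) gives

$$
f(w)-f(w')+\mu\sum_i w'_i/w_i\le(n+2\Gamma)\mu.
$$

Taking $w'\in W^*$ proves (a). For (b), use $f(w)\ge f^*$ and $\sum_{i\in D}1/w_i\ge|D|^2/w(D)$. ∎

We next write the sufficiency part of the equivalence theorem [11, Chapter 7] as an identity. Given $C\succ0$ and $U\in\mathbb R^{m\times k}$ with $K^TU=I$, define

$$
Y=\frac{C^{p-1}}{\operatorname{tr}C^p},\qquad \sigma_i=1-\operatorname{tr}(A_iUYU^T).
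$$

Then $\operatorname{tr}(YC)=1$ and $\nabla\Psi(C)=-\lambda Y$ for some $\lambda>0$. We call $(U,C)$ a *certificate* if all $\sigma_i\ge0$ and $\mathcal M(w)U=KC$ for some $w\in\Omega$. Let

$$
B(C',C)=\Psi(C')-\Psi(C)-\operatorname{tr}\big(\nabla\Psi(C)(C'-C)\big).
$$

By strict convexity, this is positive unless $C'=C$.

**Lemma 2.2.** *Let $C\succ0$ and $K^TU=I$.*

*(a) If $w\ge0$ and $\mathcal M(w)U=KC$, then the range condition in (1) holds and $\mathcal C_K(\mathcal M(w))=C$.*

*(b) For feasible $w$, put $X=\mathcal M(w)$, $C_w=\mathcal C_K(X)$ and $R=XU-KC_w$. Then $R^TX^\dagger R=U^TXU-C_w$, and*

$$
f(w)-\Psi(C)=B(C_w,C)+\lambda\sum_iw_i\sigma_i+\lambda\operatorname{tr}(YR^TX^\dagger R).\tag{3}
$$

*(c) If $(U,C)$ is a certificate, then $W^*=\{w\in\Omega:\mathcal M(w)U=KC\}$, and $w_i\sigma_i=0$ for all $w\in W^*$ and all $i$.*

*Proof.* In (a), $K=\mathcal M(w)UC^{-1}$ gives the range condition. Then $K^T\mathcal M(w)^\dagger KC=K^TU=I$.

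The first identity in (b) follows by expansion, using $XX^\dagger K=K$. It shows that the last two terms of (3) sum to $\lambda(1-\operatorname{tr}(YC_w))=\operatorname{tr}(\nabla\Psi(C)(C_w-C))$, which proves (3).

For a certificate, all terms on the right of (3) are nonnegative, and $f^*=\Psi(C)$ by (a). At an optimal design all these terms vanish. Thus $C_w=C$ and, since $\operatorname{Range}(R)\subseteq\operatorname{Range}(X)$, also $R=0$. Together with (a), this proves (c). ∎

## 3 Iteration bounds for the IP method

Define

$$
\chi=m+(m-k)\min\{k,m-k\}.
$$

**Theorem 3.1.** *There are absolute constants $c,c'>0$ with the following property. Fix $p\le0$, $\mu_1$, $\gamma$ and $\Gamma$. Let $m$ be sufficiently large, let $2\le k<m$, and let $K=\binom{I_k}{0}$. Then there is a single-response model with $O(m^3)$ design points, depending only on $m$ and $k$ and having rational coordinates of $O(\log m)$ bits, for which the following statements hold.*

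*(a) Every positive design $w$ satisfying (2) with $\mu\ge2^{-2^{c\chi}}$ has*

$$
\operatorname{dist}(w,W^*)\ge1-c'/m.
$$

*In particular, this holds for $w^j$ whenever $1\le j\le2^{c\chi/2}$.*

*(b) If $m-k\ge\sqrt m$, the optimal design is unique, has exactly $r$ support points and has a nonsingular moment matrix. It is strictly complementary, meaning that its certificate has $\sigma_i>0$ off the support.*

We prove this theorem in Section 4. The proof of the following upper bound is in the appendix.

**Theorem 3.2.** *Fix a rational $p\le0$, and let the data of (1) be rational with total encoding length $L$. Then every feasible $w$ satisfies*

$$
\operatorname{dist}(w,W^*)\le2^{H}\sqrt{f(w)-f^*},\qquad H=L^{O(1)}2^{O(r)}.
$$

*One may take $H=L^{O(1)}$ if $k=m$, or if $k=1$ and the model is single-response with rational design points. The implied constants depend only on $p$.*

Combining the two theorems with Lemma 2.1(a) gives the following corollary.

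**Corollary 3.1.** *Fix a rational $p\le0$ and the parameters $\mu_1,\gamma,\Gamma$, on which the implied constants may depend.*

*(a) For rational data and $0<\delta<1$, we have $\operatorname{dist}(w^j,W^*)\le\delta$ for all $j$ beyond a threshold of size $O(H+\log(n/\delta))$.*

*(b) Consider single-response models of encoding length at most $m^{a}$, where $a$ is a sufficiently large constant. As $m\to\infty$, the worst-case number of outer iterations needed to reach distance $1/2$ from $W^*$ is*

- *at most polynomial in $m$ if $k=1$ or $k=m$;*
- *at least $2^{\Omega(m)}$ for every other $k$;*
- *$2^{\Theta(r)}$ if $2\le k\le\eta m$, where $\eta<1$ is fixed.*

For the last assertion, note that $km/2\le r\le km$, and that $\chi\ge(1-\eta)^2km$ when $k\le\eta m$.

**Remark 3.1.** At a nonsingular optimum, the Hessian kernel found in [8, Propositions 4.2 and 4.5] consists of the symmetric matrices that annihilate $U$. By Lemma 2.2(c), this kernel determines the equations of $W^*$. For $k=m$ it is trivial. For $k<m$ it depends on the solution, and directions in the simplex can lie extremely close to it without belonging to it.

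## 4 Design spaces with slow convergence

Throughout this section, $p$ is fixed, $m$ is sufficiently large and $K=\binom{I_k}{0}$. We say that a design space has *depth* $T$ if there is an index set $D$ with the following properties:

- **(D1)** $|D|\ge(1-O(1/m))(n+3m)$.
- **(D2)** Every $w^*\in W^*$ has $w^*(D)\le1/m$.
- **(D3)** Some feasible $w'$ has $w'_i\ge(1-O(1/m))/|D|$ for all $i\in D$ and $f(w')\le f^*+2^{-2^{T-1}}$.

### 4.1 Few nuisance parameters

In the first construction, the squaring is done by the third derivative of the criterion.

**Proposition 4.1.** *If $m/2\le k<m$, there is a design space of depth $T=\lfloor(k-2)/4\rfloor$. It is independent of $p$ and has $O(m^2)$ points with $O(\log m)$-bit rational coordinates.*

*Proof.* Put $\rho=24/25$ and $\tau=m^{-2}$. Define $\varepsilon$ by

$$
\rho\varepsilon=2ab,\qquad a=\frac{1-\tau^2}{1+\tau^2},\qquad b=\frac{2\tau}{1+\tau^2}.
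$$

Then $0<\varepsilon\le5m^{-2}$ and $1\pm\rho\varepsilon=(a\pm b)^2$.

Choose $T$ disjoint blocks of four coordinates among $2,\dots,k-1$. For $1\le t\le T+1$, let $v_t\in\mathbb R^k$ equal $(1,1,-1,-1)$ on block $t-1$ and $(1,-1,0,0)$ on block $t$, whenever these blocks exist. The first coordinate of $v_1$ is $\varepsilon$, and all remaining entries are zero. The $v_t$ are orthogonal, and $\|v_t\|^2\ge2$. The entrywise square roots $a_t^\pm$ of $e\pm\rho v_t$ are rational, with entries among $1$, $1/5$, $7/5$ and $a\pm b$.

Let $N\in[k,2k)$ be a power of two. Choose $k$ distinct characters of the group $\mathbb Z_2^{\log_2N}$, and let $h_g\in\{\pm1\}^k$ list their values at $g$. For each $t$ and each sign, form the *orbit* of $N$ design points whose first $k$ coordinates are $h_g\circ a_t^\pm$. Coordinate $k+1$ is $\pm(h_g)_k$ if $t=T+1$ and zero otherwise. All later coordinates are zero. Finally, add the points $e_{k+2},\dots,e_m$.

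Let $D$ consist of the orbits with $t\le T$. Since $|D|=2TN$ and $n=2(T+1)N+s-1$, (D1) holds.

An optimal design gives no weight to $e_{k+2},\dots,e_m$, because removing that weight and rescaling enlarges the information matrix. The group acts by sign changes that permute each orbit and preserve $f$. By convexity, spreading the mass of each orbit evenly does not increase $f$. It therefore suffices to consider evenly spread designs, with orbit masses $\omega_t^\pm$ summing to one. Put

$$
y_t=\rho(\omega_t^+-\omega_t^-),\qquad \nu=\omega_{T+1}^++\omega_{T+1}^-.
$$

The attainable pairs $(y,\nu)$ are exactly those with

$$
|y_{T+1}|/\rho\le\nu\le1-\sum_{t\le T}|y_t|/\rho.\tag{4}
$$

By orthogonality of characters, the leading $k\times k$ block of the moment matrix is diagonal, with diagonal $e+\sum_ty_tv_t$. Column $k+1$ has the entry $y_{T+1}/\rho$ in row $k$, the entry $\nu$ in row $k+1$, and zeros elsewhere. In particular, the design points span $\mathbb R^m$. Taking a Schur complement gives

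$$
f=F(y)+\psi\Big(1-\frac{y_{T+1}^2}{\rho^2\nu}\Big)-\psi(1)\ \ge\ F(y),\qquad F(y)=\sum_{l=1}^k\psi\Big(1+\sum_ty_t(v_t)_l\Big).\tag{5}
$$

Here $0/0=0$, and the design is feasible exactly when $1-y_{T+1}^2/(\rho^2\nu)>0$.

On the set $\|y\|_1\le\rho$, the arguments of $\psi$ in $F$ lie in $[1/25,2]$. Thus $\nabla^2F\succeq2\psi''(2)I$ there. Since $\nabla F(0)=\varepsilon\psi'(1)e_1$, every point of this set with $F(y)\le F(0)$ satisfies

$$
\|y\|\le c_p\varepsilon,\qquad\|y\|_1\le\rho/m.\tag{6}
$$

Hence the minimizer $\bar y$ of $F$ on this set is interior, and it is the only stationary point in the set.

Block $t$ contributes $\varphi(y_t,y_{t+1})$ to $F$, where

$$
\varphi(u,v)=\psi(1+u+v)+\psi(1-u+v)+2\psi(1-v).
$$

The mean value theorems for first and second differences give

$$
\varphi_u=2\psi''(\theta_1)u,\qquad\varphi_v=\psi'''(\theta_2)u^2+4\psi''(\theta_3)v
$$

with $\theta_i\in[1/25,2]$. Since $\psi''>0>\psi'''$, stationarity in $y_{t+1}$ yields $\bar y_{t+1}=\kappa_t\bar y_t^2$ with $0<\kappa_t\le c_p$. Stationarity in $y_1$ reads $\varepsilon\psi'(1+\varepsilon\bar y_1)+2\psi''(\theta_1)\bar y_1=0$, so $\bar y_1\ne0$. Together with (6), these relations give

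$$
0<\bar y_{T+1}\le m^{-2^T}.\tag{7}
$$

Now let $(y,\nu)$ come from an optimal design. Then $F(y)\le f^*\le F(0)$, so (6) holds. Suppose that $y_{T+1}=0$. Then $(y,1/2)$ is also optimal, and both inequalities in (4) are strict there. Differentiating (5) in $y$ gives $\nabla F(y)=0$, so $y=\bar y$, contrary to (7).

Thus $y_{T+1}\ne0$, and (5) is strictly decreasing in $\nu$. The upper bound in (4) is therefore attained, and $\nu\ge1-1/m$. This proves (D2).

To obtain $w'$, put mass $|\bar y_t|/\rho$ on the orbit $(t,\operatorname{sign}\bar y_t)$ for each $t$. Divide the remaining mass, which is at least $1-1/m$, equally among all $2T+2$ orbits. This design has $y=\bar y$ and $\nu\ge1/m$, and its weights obey the bound in (D3). Since $f^*\ge F(\bar y)$, (5) and (7) give

$$
f(w')-f^*\le c_p\,m\,\bar y_{T+1}^2\le2^{-2^{T-1}}.\qquad∎
$$

### 4.2 Repeated squaring with spheres

With many nuisance parameters, the squaring can be done by the equations $\sigma_i=0$ themselves. We first construct these equations.

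The unknowns are vectors $z_1,\dots,z_{s-1}\in\mathbb R^k$, called *rows*. A *sphere system* consists of $k(s-1)$ equations

$$
S(g,v):\qquad g^Tv=\|v\|^2,
$$

where $2g$ is integral and $\|g\|\in\{1,2,5/2,3\}$. One equation is the *seed* $S(e_1,z_1-\varepsilon e_1)$. In every other equation, $v$ is a row or a difference of two rows. Let $J$ be the linear map from the rows to the vector of left-hand sides at $\varepsilon=0$.

**Lemma 4.1.** *Let $k\ge2$ and $s\ge\sqrt m$. There are an integer $T=\Omega(s\min\{k,s\})$ and a sphere system with a designated row $\zeta$ and coordinate $o$ such that the following hold.*

*(a) The map $J$ is invertible, and $J^{-1}$ has norm $O(1)$ with respect to the maximum norms.*

*(b) For every $0<\varepsilon\le m^{-2}$, the system has a solution with all entries $O(\varepsilon)$ and*

$$
0<\|\zeta\|\le m^{-2^{T-1}},\qquad\|\zeta-\zeta_oe_o\|\le\|\zeta\|^2.\tag{8}
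$$

*Proof.* We first show that (a) implies the existence of a solution with entries $O(\varepsilon)$. Let $\Lambda\ge1$ be the constant in (a), and write the system as $J(Z)=Q(Z)$. If all entries of $Z$ are at most $2\Lambda\varepsilon$ in absolute value, those of $Q(Z)$ are at most $\varepsilon+16k\Lambda^2\varepsilon^2\le2\varepsilon$. Brouwer's theorem, applied to $J^{-1}Q$, gives a solution in this box. Below, "the solution" means any such solution. The seed equation forces $z_1\ne0$.

To *confine* a row $z$ to a set $\mathcal I$ of coordinates, with auxiliary coordinate $\alpha\notin\mathcal I$, we impose the $k-|\mathcal I|$ equations

$$
S(2e_\alpha,z),\qquad S(2e_\alpha+\tfrac32e_l,z)\quad(l\notin\mathcal I\cup\{\alpha\}).
$$

They say that $z_\alpha=\|z\|^2/2$ and that $z$ vanishes outside $\mathcal I\cup\{\alpha\}$. If their left-hand sides are $O(1)$, then so are all entries of $z$ outside $\mathcal I$.

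Rows not used below are confined to the empty set. The row $\zeta$ will be confined to $\{o\}$. This gives the second inequality in (8), as well as $\|\zeta\|\le2|\zeta_o|$.

*Case 1: $k\le5$.* Let $T=s-1$. Put $l_t=1$ for odd $t$ and $l_t=2$ for even $t$. Confine $z_t$ to $\{l_t\}$ with auxiliary coordinate $3-l_t$. Add the seed and the equations $S(e_{l_t},z_t-z_{t-1})$ for $t\ge2$.

Since $l_t$ is the auxiliary coordinate of $z_{t-1}$, bounded left-hand sides force bounded entries. This proves (a). At the solution,

$$
(z_t)_{l_t}=\tfrac12\|z_{t-1}\|^2+\|z_t-z_{t-1}\|^2.
$$

Using $\|z_t\|\le2|(z_t)_{l_t}|$ and $\|z_t\|\le1/8$, we obtain

$$
\tfrac12\|z_{t-1}\|^2\le\|z_t\|\le10\|z_{t-1}\|^2.
$$

Hence $\zeta=z_T$ satisfies (8).

*Case 2: $k\ge6$.* Put $a=\lfloor s/10\rfloor$, $h=\min\{k-3,\lfloor s/4\rfloor\}\ge3$ and $T=ah$. A *gate* is a pair $(i,d)$ with $1\le i\le a$ and $1\le d\le h$. Number the gates $t=1,\dots,T$ lexicographically.

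We use *left rows* $z_1,\dots,z_a$ and two kinds of *right rows*. The first kind are $z'_0,\dots,z'_a$. The second kind are $z''_{q,b}$, for $3\le q\le a+h-1$ and $b\in\{0,1\}$. The total is $4a+2h-5\le s-1$ rows. Gate $(i,d)$ has left row $z_i$, and its right row and coordinate are as follows.

| Position | Right row | Coordinate |
|---|---|---|
| $d=1$ | $z'_{i-1}$ | $1$ for odd $i$, and $h+1$ for even $i$ |
| $1<d<h$ | $z''_{i+d,\ d\bmod2}$ | $d$ |
| $d=h$ | $z'_i$ | $h$ |

Write $l_t$ for the coordinate of gate $t$. The gate *owns* entry $l_t$ of its left row and entry $l_t$ of its right row. Call these entries $\xi_t$ and $\eta_t$. No entry has two owners. The arrangement has two further properties.

**(G1)** *For $t<T$, consider coordinate $l_{t+1}$ in the two rows of gate $t$. One of these two entries is owned by gate $t+1$, and the other has no owner.*

Indeed, if $d<h$, the left entry belongs to the next gate. The right entry has no owner, by parity if $d>1$ and because $h\ge3$ if $d=1$. If $d=h$, the right entry belongs to gate $(i+1,1)$, whose coordinate is the member of $\{1,h+1\}$ not used in $z_i$.

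**(G2)** *If $l\ne l_t$ and entry $l$ has an owner in both rows of gate $t$, then at least one of these owners comes after $t$.*

For $d=1$, all other owners in the left row come later. For $d=h$, any other owner in the right row comes later. For $1<d<h$, the two owners are $(i,l)$ and $(i+d-l,l)$. The first comes later if $l>d$, and the second comes later if $l<d$.

Confine each row to its owned entries. Use auxiliary coordinate $k-1$ for left rows and $k$ for right rows. This accounts for $k(s-1)-2T$ equations. For a confined left row $z$, a confined right row $\tilde z$ and $l\le k-2$, expansion gives

$$
S(2e_{k-1}-2e_k-e_l,\ z-\tilde z)\quad\Longleftrightarrow\quad z_l-\tilde z_l=2z^T\tilde z.\tag{9}
$$

Impose (9) on the rows of gate $t$ with $l=l_t$ and, if $t<T$, also with $l=l_{t+1}$. Together with the seed, these are the remaining $2T$ equations.

To prove (a), suppose that all left-hand sides are at most one in absolute value. Then all unowned entries are $O(1)$. The equations with $l=l_t$ give $\xi_t-\eta_t=O(1)$. By (G1), those with $l=l_{t+1}$ bound one of $\xi_{t+1},\eta_{t+1}$ directly. The seed bounds $\xi_1$. Thus all entries are $O(1)$, uniformly in $t$.

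At the solution, let $P_t$ be the inner product of the two rows of gate $t$. Put

$$
M_t=\max_{t'\ge t}\max\{|\xi_{t'}|,|\eta_{t'}|\},\qquad M_{T+1}=0.
$$

Only coordinates owned in both rows contribute to $P_t$. By (G2), $|P_t-\xi_t\eta_t|=O(k\varepsilon)M_{t+1}$. Since $k\varepsilon\le1/m$, the equation with $l=l_t$ gives

$$
|\xi_t-\eta_t|=2|P_t|\le M_t/6.\tag{10}
$$

For $t<T$, (G1) shows that one of $|\xi_{t+1}|,|\eta_{t+1}|$ equals $2|P_t|$. Applying (10) at $t+1$, we conclude that

$$
|\xi_{t+1}|\text{ and }|\eta_{t+1}|\text{ both differ from }2|\xi_t\eta_t|\text{ by at most }M_{t+1}/3.\tag{11}
$$

Taking maxima in (11) yields $M_{t+1}\le2M_t^2+M_{t+1}/3$. Hence $M_{t+1}\le3M_t^2$, and

$$
3M_T\le(3M_1)^{2^{T-1}}\le m^{-2^{T-1}}.
$$

Take $\zeta=z'_a$ and $o=h$. The only owned entry of this row is $\eta_T$, so it remains to show that $\eta_T\ne0$. If $\eta_T=0$, then (10) gives $M_T=0$. Whenever $M_{t+1}=0$ with $t<T$, (11) gives $\xi_t\eta_t=0$, and then (10) gives $M_t=0$. Thus $M_1=0$. The row $z_1$ is then small and has only an auxiliary entry, so confinement forces $z_1=0$. This contradicts the seed equation. ∎

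### 4.3 Many nuisance parameters

We now make the solution of the sphere system part of a certificate. The same design space will serve every $p$.

**Proposition 4.2.** *If $k\ge2$ and $s\ge\sqrt m$, there is a design space whose depth is the integer $T$ of Lemma 4.1. It is independent of $p$, has $r+km^2$ points with $O(\log m)$-bit rational coordinates, and has the properties in Theorem 3.1(b).*

*Proof.* Put $N=m^2$, $\tau=m^{-4}$ and $\varepsilon=m^{-c_0}$, where $c_0$ is a large absolute integer chosen in Step 3.

*Step 1: the design points.* Let $\phi_l\in\mathbb R^k$ have $l$th entry $\frac{1-(k-1)\tau^2}{1+(k-1)\tau^2}$ and all other entries $\frac{2\tau}{1+(k-1)\tau^2}$. These are unit vectors with all entries at least $\tau$. The matrix $(\phi_1,\dots,\phi_k)$ has an inverse of norm at most $2$. Also, $\sum_l\phi_l\phi_l^T$ has unit diagonal and off-diagonal entries in $[3\tau,5\tau]$.

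Let $Z\in\mathbb R^{s\times k}$ consist of the rows of the sphere system and one further row $z_s$. Let $e_*\in\mathbb R^s$ be the coordinate vector with $Z^Te_*=\zeta$. We list three types of pairs $(b,c)\in\mathbb R^k\times\mathbb R^s$.

- The *anchors* are $(e_l,0)$ for $l\le k$ and $((3e_l-4e_{l'})/5,0)$ for $l<l'\le k$.
- Each equation $S(g,v)$ gives a *system pair*, defined by the identity $b+Z^Tc=(g-2v)/\|g\|$ in $Z$. The equation is equivalent to $\|b+Z^Tc\|=1$.
- For each $l\le k$, the $l$th *selector group* consists of $(\phi_l,e_s+q\varepsilon e_*)$ for $q=0,\dots,N$.

Counting each selector group once gives $k(k+1)/2+k(s-1)+k=r$ items. At $\varepsilon=0$, item $i$ reduces to a single pair $(\bar b_i,\bar c_i)$ with $\|\bar b_i\|=1$.

We choose reference masses $\omega_i^0\ge m^{-8}$ with $\sum_i\omega_i^0\bar b_i\bar b_i^T=I/k$. Give each selector group mass $(1-m^{-2})/k$ and each system pair mass $m^{-8}$. The resulting matrix has off-diagonal entries in $[2\tau/k,6\tau/k]$. Cancel each such entry with the corresponding two-coordinate anchor, whose mass then lies in $[4\tau/k,13\tau/k]$. Every diagonal entry still falls short of $1/k$ by at least $m^{-3}-m^{-6}-13\tau\ge m^{-4}$. Give these deficits to the anchors $(e_l,0)$.

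Set $E=k\sum_i\omega_i^0\bar c_i\bar b_i^T$. The design point associated with a pair $(b,c)$ is

$$
x=\binom{b}{c-Eb}.
$$

There are $n=r+kN$ points. Their coordinates have magnitude $m^{O(1)}$ and a common denominator of size $m^{O(1)}$.

*Step 2: the candidate certificate.* Take the first $s-1$ rows of $Z$ from Lemma 4.1(b). Put $q^*=N$ if $\zeta_o>0$ and $q^*=0$ if $\zeta_o<0$, and set $z_s=-q^*\varepsilon\zeta$. Define

$$
G=I+E^TZ,\quad V=\binom GZ,\quad U=VG^{-1},\quad Y=GG^T,\quad C=\frac{Y^{1/(p-1)}}{\operatorname{tr}Y^{p/(p-1)}}.
$$

We have $\|G-I\|\le m^{O(1)}\varepsilon$, so these matrices are well defined. Both powers of $Y$ have exponents in $[-1,1]$. Therefore $\|kC-I\|\le m^{O(1)}\varepsilon$, uniformly in $p\le0$.

Direct calculation gives $K^TU=I$, $Y=C^{p-1}/\operatorname{tr}C^p$ and $UYU^T=VV^T$. For a design point $x$, it follows that

$$
u:=V^Tx=b+Z^Tc,\qquad\sigma=1-\|u\|^2.
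$$

Thus $\sigma=0$ for all anchors and system pairs.

For a selector, $u=\phi_l+(q-q^*)\varepsilon\zeta$. By (8),

$$
\operatorname{sign}(\zeta_o)\,\phi_l^T\zeta\ge\tau|\zeta_o|-\|\zeta\|^2\ge\tau\|\zeta\|/3.
$$

The choice of $q^*$ then gives

$$
\sigma=2|q-q^*|\varepsilon|\phi_l^T\zeta|-(q-q^*)^2\varepsilon^2\|\zeta\|^2.
$$

Let $D$ consist of the $kN$ selectors with $q\ne q^*$. This set satisfies (D1), and

$$
0<\sigma_i\le\|\zeta\|\quad(i\in D),\qquad\sigma_i=0\quad(i\notin D).\tag{12}
$$

*Step 3: the weights.* The invertible matrix

$$
\begin{pmatrix}I&Z^T\\0&I\end{pmatrix}\begin{pmatrix}I&0\\E&I\end{pmatrix}
$$

maps $x$ to $\binom uc$ and $K$ to $\binom{G^T}E$. Hence $\mathcal M(w)U=KC$ is equivalent to

$$
\sum_iw_iu_iu_i^T=G^TCG,\qquad\sum_iw_ic_iu_i^T=ECG.\tag{13}
$$

Fix a probability vector $\pi$ on $\{0,\dots,N\}$, and split the mass of every selector group according to $\pi$. Since the first equation is symmetric, (13) becomes a square linear system $\mathcal L_\pi\omega=y$ in the $r$ item masses. We compare it with the system

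$$
\mathcal L_0\omega:=\Big(\sum_i\omega_i\bar b_i\bar b_i^T,\ \sum_i\omega_i\bar c_i\bar b_i^T\Big)=(I/k,E/k),
$$

which is solved by $\omega^0$.

The map $\mathcal L_0$ can be inverted in three stages. The last row of its second component determines the selector masses, through $(\phi_1,\dots,\phi_k)$. The other rows determine the system masses, through the adjoint of $J$ and the scale factors $-2/\|g\|^2$. The first component then determines the anchor masses. Lemma 4.1(a) gives $\|\mathcal L_0^{-1}\|\le m^{O(1)}$.

The coefficients and right-hand sides of the two systems differ by at most $m^{O(1)}\varepsilon$. All these exponents are independent of $c_0$, $p$ and $\pi$. We may therefore fix $c_0$ so that every $\mathcal L_\pi$ is invertible and its solution satisfies $\|\omega-\omega^0\|_\infty\le m^{-9}$. All item masses are then positive.

Let $w^\pi$ be the resulting weight vector. Taking the trace of the first equation in (13) gives

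$$
\sum_iw_i^\pi(1-\sigma_i)=\operatorname{tr}(CY)=1.\tag{14}
$$

*Step 4: two choices of $\pi$.* First concentrate $\pi$ at $q^*$. By (12) and (14), $w^\pi\in\Omega$, so $(U,C)$ is a certificate. By Lemma 2.2(c), every optimal design vanishes on $D$ and solves (13). It therefore equals $w^\pi$. This proves (D2), uniqueness, strict complementarity and the support size $r$.

The anchors span $\mathbb R^k\times\{0\}$. Since $J$ is invertible, the vectors $c$ of the system pairs span $\mathbb R^{s-1}\times\{0\}$. Any selector supplies the last direction. Thus the optimal moment matrix is nonsingular.

Next let $\pi$ be uniform on $\{q:q\ne q^*\}$. By (12) and (14), the total mass $t$ of $w^\pi$ satisfies $1\le t\le(1-\|\zeta\|)^{-1}$. The design $w'=w^\pi/t$ has weights at least $(1-2m^{-2})/|D|$ on $D$. By Lemma 2.2(a), it is feasible with information matrix $C/t$. Since $C\succeq I/(2k)$, (8) gives

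$$
f(w')-f^*=\Psi(C/t)-\Psi(C)\le c_p\,m^{1-p}\|\zeta\|\le2^{-2^{T-1}}.
$$

This proves (D3). ∎

### 4.4 Proof of Theorem 3.1

If $s\ge\sqrt m$, then $s\min\{k,s\}\ge m$, and Proposition 4.2 gives depth $T=\Omega(\chi)$ together with part (b). If $s<\sqrt m$, then $k\ge m/2$ and $\chi\le2m$, so Proposition 4.1 gives depth $T=\Omega(\chi)$. Choose $c$ so that $c\chi\le T-1$ in both cases.

Let $w$ satisfy (2) with $\mu\ge2^{-2^{c\chi}}$. For large $m$ we have $1+2\Gamma\le3m$. Lemma 2.1(b), (D1) and (D3) then give $w(D)\ge1-O(1/m)$. By (D2), every $w^*\in W^*$ satisfies

$$
\tfrac12\|w-w^*\|_1\ge w(D)-w^*(D)\ge1-O(1/m).
$$

Finally, $\mu_1\gamma^{j-1}\ge2^{-2^{c\chi}}$ for all $j\le2^{c\chi/2}$ once $m$ is large. ∎

## 5 Concluding remarks

For $2\le k<m$, the convergence theorem of Lu and Pong cannot be strengthened to a polynomial bound on the outer iterations needed to approach the optimal weights, under the schedule of Section 2. For rational $p$ and $k/m$ bounded away from one, the Hessian rank gives the correct order of the exponent. These are worst-case results for growing $m$. They are consistent with the fast convergence of objective values reported in [8].

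A faster schedule for $\mu$ could reduce the number of outer iterations. By Theorem 3.1(a), however, any method whose iterates satisfy (2) must still drive $\mu$ below a doubly exponentially small threshold on our examples. Properties (D2) and (D3) also show, independently of the algorithm, that an objective gap guarantees accurate weights there only when it is doubly exponentially small.

Two questions remain open. When $1\le m-k=o(m)$, we know only that the exponent lies between orders $m+(m-k)^2$ and $m^2$. For irrational $p$, the lower bounds hold, but our proof of the upper bound does not apply.

## Appendix

We prove Theorem 3.2. Constants here may depend on $p$. We use four known results.

**(F1)** *Equivalence theorem* [11, Sections 7.14 and 7.19]. If $X$ is an optimal moment matrix and $C=\mathcal C_K(X)$, then some generalized inverse $X^-$ satisfies $\operatorname{tr}(A_iX^-KC^{p+1}K^T(X^-)^T)\le\operatorname{tr}C^p$ for all $i$. Thus $(X^-KC,C)$ is a certificate.

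**(F2)** *Hoffman's bound* [7], in the form of [12, Theorem 10.5]. Suppose that $\mathcal A$ has $n$ columns and that the inverses of its nonsingular submatrices have entries of absolute value at most $\beta$. If $\mathcal Aw\le b'$ and the system $\mathcal Az\le b$ is solvable, then it has a solution with $\|z-w\|_\infty\le n\beta\|b-b'\|_\infty$.

**(F3)** *Algebraic sample points* [2; 3, Chapter 13]. Let a nonempty subset of $\mathbb R^q$ be defined by $N$ polynomial equations and inequalities of degree at most $d\ge2$, with integer coefficients of at most $\ell$ bits. Then it contains a point with coordinates $Q_i(\theta)/Q_0(\theta)$, where $\theta$ is a real root of a nonzero polynomial $Q$. The polynomials $Q,Q_0,\dots,Q_q$ have degree $d^{O(q)}$ and integer coefficients of $(\ell+\log N)d^{O(q)}$ bits.

**(F4)** *Heights* [17, Chapter 3]. Let $\operatorname{ht}$ be the absolute logarithmic Weil height, and let $\|Q\|_1$ be the sum of the absolute coefficients of a nonzero integer polynomial $Q$. Roots of a univariate $Q$ have height at most $\log\|Q\|_1$. Moreover,

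$$
\operatorname{ht}(\alpha/\alpha')\le\operatorname{ht}\alpha+\operatorname{ht}\alpha',\qquad\operatorname{ht}Q(\alpha_1,\dots,\alpha_q)\le\log\|Q\|_1+\deg Q\sum_i\operatorname{ht}\alpha_i.
$$

A nonzero algebraic number $\alpha$ of degree at most $d$ satisfies $\big|\log|\alpha|\big|\le d\operatorname{ht}\alpha$.

*Proof of Theorem 3.2.* Let $(U,C)$ be any certificate. Let $w$ be feasible, and put $\Delta=f(w)-f^*$.

Applying Lemma 2.2(b) with $U_0=K(K^TK)^{-1}$ gives $C_w\preceq U_0^T\mathcal M(w)U_0$. Hence all moment matrices and information matrices have norm at most some $\Lambda=2^{L^{O(1)}}$. Since $\psi''$ and $|\psi'|$ are decreasing,

$$
B(C_w,C)\ge\tfrac12\psi''(\Lambda)\|C_w-C\|_F^2,\qquad\lambda Y\succeq|\psi'(\Lambda)|I.
$$

Also $R^TX^\dagger R\succeq R^TR/\Lambda$, because $\operatorname{Range}(R)\subseteq\operatorname{Range}(X)$. Identity (3) now yields

$$
\|\mathcal M(w)U-KC\|_F\le\|R\|_F+\|K\|\,\|C_w-C\|_F\le2^{L^{O(1)}}\sqrt\Delta.\tag{15}
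$$

Apply (F2) to the description of $W^*$ in Lemma 2.2(c). Let $\mathcal B$ be the $(km+1)\times n$ matrix with columns $(\operatorname{vec}(A_iU),1)$. Up to sign, each minor of the constraint matrix is zero, one or a minor of $\mathcal B$. By Cramer's rule and (15), it suffices to find a certificate for which every nonzero minor $\alpha$ of $\mathcal B$ satisfies

$$
\big|\log|\alpha|\big|\le L^{O(1)}2^{O(r)},\tag{16}
$$

with $L^{O(1)}$ on the right in the two special cases.

If $k=m$, then $U=K^{-T}$ is rational of polynomial length, and the claim follows.

If $k=1$ and $A_i=x_ix_i^T$, we use the linear program underlying Elfving's theorem [6]. Choose a rational minimizer $U$, of polynomial length, of $\max_i|x_i^TU|$ subject to $K^TU=1$. Comparison with the certificate in (F1) shows that $(x_i^TU)^2\le C$, so all $\sigma_i\ge0$. At an optimal design, (3) forces $R=0$. Thus $(U,C)$ is a certificate, and the claim follows again.

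In general, write $p=-a/b$ with integers $a\ge0$ and $b\ge1$. By (F1) and Lemma 2.2(c), $W^*$ is a polytope defined by $km+1$ equations and nonnegativity. Let $\mathcal I$ be the support of one of its vertices, so that $|\mathcal I|\le km+1$.

Take as unknowns a vector $w$ supported on $\mathcal I$, the matrix $U$, and two $k\times k$ matrices $F_1,F_2$. With $C=F_1F_1^T$ and $\hat Y=F_2F_2^T$, impose

$$
w\in\Omega,\qquad K^TU=I,\qquad\mathcal M(w)U=KC,\qquad\hat Y^bC^{a+b}=I,
$$

$$
\operatorname{tr}(A_iU\hat YU^T)\le\operatorname{tr}(\hat YC)\qquad(i=1,\dots,n).
$$

The equation $\hat Y^bC^{a+b}=I$ forces $C\succ0$ and $\hat Y=C^{p-1}$. Every solution therefore gives a certificate, and a solution exists by (F1).

This system has $O(km)=O(r)$ unknowns and bounded degree. By (F3) and (F4), it has a solution whose coordinates lie in one number field of degree $2^{O(r)}$ and have height $L^{O(1)}2^{O(r)}$.

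Each minor of $\mathcal B$ is a polynomial of degree at most $km$ in the entries of $U$. After clearing a denominator of size $2^{L^{O(1)}}$, its coefficients are integers whose absolute values sum to at most $2^{L^{O(1)}}$. A second application of (F4) gives (16). ∎
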